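\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Orthogonal Estimation of Joint Potential Outcome Distributions from a Single Study: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{shahn2025} proposed an estimator of the conditional law of one binary potential outcome given the other. Their main theorem states that its score is Neyman-orthogonal, that the score yields the efficient influence function, and that the estimator is asymptotically linear and normal. We give a short, self-contained proof of all three statements. The score factors as a linear instrumental variable moment in two doubly robust pseudo-outcomes, and each statement follows from one exact formula for its conditional mean. The original statement does not name the model in which efficiency is claimed. We prove efficiency in the nonparametric model. We also show that the claim is in general false in the smaller model that imposes the identifying assumptions, and we give the efficient influence function for that model.
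\end{abstract}

\section{Introduction}

The share of people whom a treatment helps or harms is not determined by the two marginal risks that an experiment reveals. It depends on how the potential outcomes $Y(0)$ and $Y(1)$ are coupled. \citet{wu2025} identified this coupling from several trials that have different untreated risks and a common law of $Y(1)$ given $Y(0)$. \citet{shahn2025} observed that the levels of a baseline covariate can take the place of the trials. Their main estimation result, Theorem 2 of their paper, treats the case in which the common law depends on further covariates through a linear model.

The only proof of that theorem known to us is the original one. It checks that the score has mean zero, computes a Gateaux derivative for each of three nuisance functions, and then differentiates the moment condition implicitly along a submodel. It asserts the final efficiency step and does not derive asymptotic linearity.

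Here, we replace these steps by a single calculation. The design vector is an affine function of the untreated risk. Consequently, the correction term in the score simply replaces that risk by its pseudo-outcome, and the score is an instrument times a linear residual. Its conditional mean can then be written exactly, for any data law and any nuisance values. Fixing the law and moving the nuisances gives orthogonality. Fixing the nuisances and moving the law gives the influence function. Inserting estimated nuisances gives the limit distribution. We never differentiate the score with respect to a nuisance function, and we need no general theorem on estimating equations or debiased machine learning.

The ingredients are standard, and our contribution is to show that they suffice. The pseudo-outcomes come from \citet{robins1994}, and \citet{shahn2025} already use them in their Theorem 1. \citet{kennedy2022} reviews their product-form bias and the passage from a second-order remainder to a pathwise derivative. The cross-fitting argument is that of \citet{chernozhukov2018}. \citet{semenova2021} regress a pseudo-outcome on a known basis, and \citet{cuellar2020} treat a model for the probability of causation as a projection, as we do here. \citet{wu2025} point out that their identifying assumptions resemble those for an instrumental variable.

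Section \ref{sec:setup} fixes notation and assumptions, and Section \ref{sec:id} derives the identifying equation. Section \ref{sec:est} factors the score and states the theorem. Section \ref{sec:eff} shows why the efficiency claim cannot be strengthened. Proofs are in the Appendix.

\section{Notation, Setup, and Assumptions}\label{sec:setup}

The data are $n$ independent copies of $O=(X,A,Y)\sim\Prob$, with binary treatment $A$ and binary outcome $Y=Y(A)$. The baseline variables are $X=(S,V)$, where $S$ is the stratifying variable and $V$ is the adjustment vector that \citet{shahn2025} also call $V_S$. Treatment is exchangeable given $X$, meaning $(Y(0),Y(1))\indep A\mid X$. For $a\in\{0,1\}$, let
\[
p_a=\Prob(Y=1\mid A=a,X),\qquad \pi_a=\Prob(A=a\mid X),\qquad \eta=(p_0,p_1,\pi_0,\pi_1).
\]
Given a known basis $b=b(V)\in\mathbb{R}^d$, define
\[
z(u)=\begin{pmatrix}(1-u)\,b\\ u\,b\end{pmatrix}\quad(u\in\mathbb{R}),\qquad Z=z(p_0),\qquad C=-\E[ZZ^\top].
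\]

\begin{assumption}\label{a:model}
\textbf{Linear transition model:} $Y(1)\indep S\mid Y(0),V$. For some $\xi=(\beta,\lambda)\in\mathbb{R}^{2d}$, the functions $b^\top\beta$ and $b^\top\lambda$ take values in $[0,1]$ and
\[
\Prob(Y(1)=1\mid Y(0)=0,V)=b^\top\beta,\qquad \Prob(Y(1)=1\mid Y(0)=1,V)=b^\top\lambda .
\]
\end{assumption}

\begin{assumption}\label{a:reg}
\textbf{Positivity and rank:} $\pi_0,\pi_1\ge c$ for a constant $c>0$, $\E\|b\|^2<\infty$, and $C$ is invertible.
\end{assumption}

Assumption \ref{a:model} is the hypothesis of the original theorem. Assumption \ref{a:reg} is the usual overlap condition together with the requirement that $C$ be finite and invertible.

The limit distribution also needs some condition on the nuisance estimator $\hat\eta$, which the original statement leaves implicit. We use the standard one. Expectations involving $\hat\eta$ are over a new observation, with the fitted functions held fixed.

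\begin{assumption}\label{a:nuis}
\textbf{Nuisance estimation:} The sample is divided, independently of the data, into a fixed number of folds. The $\hat\eta$ used on each fold is fitted on the others and has $\hat p_a\in[0,1]$ and $\hat\pi_a\in[c,1]$. With $\Delta=\sum_a(|\hat p_a-p_a|+|\hat\pi_a-\pi_a|)$, each fit satisfies
\[
\E\big[\|b\|^2\Delta\big]=o_P(1),\qquad
\sum_a\E\big[\|b\|\,|\hat p_a-p_a|\,|\hat\pi_a-\pi_a|\big]=o_P(n^{-1/2}).
\]
\end{assumption}

Since $\Delta\le4$ and $\E\|b\|^2<\infty$, the first condition follows by truncation from ordinary consistency, $\E\Delta=o_P(1)$. The second is automatic when the treatment probabilities are known. For bounded $b$, it holds whenever the $L^2$ errors of $\hat p_a$ and $\hat\pi_a$ have product $o_P(n^{-1/2})$. The Appendix also covers estimation without sample splitting.

Finally, we recall the meaning of efficiency \citep[Section 25.3]{vdv1998}. A \emph{path} is a family of laws $d\Prob_t=(1+ts_t)\,d\Prob$, for $t$ near $0$, in which the $s_t$ are uniformly bounded and converge pointwise to a function $s$, the \emph{score of the path}. A mean zero, square integrable $\varphi$ is an \emph{influence function} for a parameter in a model if, along every path in the model, the parameter has derivative $\E[\varphi s]$ at $t=0$. It is the \emph{efficient} influence function if its coordinates lie in the closed linear span of the scores of those paths.

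\section{Identification}\label{sec:id}

Exchangeability gives $p_a=\Prob(Y(a)=1\mid X)$. Conditioning on $Y(0)$ and using Assumption \ref{a:model},
\begin{equation}\label{eq:id}
p_1=(1-p_0)\,b^\top\beta+p_0\,b^\top\lambda=Z^\top\xi .
\end{equation}
Thus $\xi$ is the least squares coefficient of $p_1$ on $Z$. This description also makes sense for a law $Q$ that violates Assumption \ref{a:model}. Using superscripts for quantities computed under $Q$, we define
\begin{equation}\label{eq:ls}
\xi(Q)=\E_Q\big[Z^Q(Z^Q)^\top\big]^{-1}\E_Q\big[Z^Qp_1^Q\big].
\end{equation}
This is the parameter that we consider in the nonparametric model. It is the root under $Q$ of the population estimating equation of \citet{shahn2025}, and $\xi(\Prob)=\xi$.

\section{Estimation}\label{sec:est}

In our notation, the score of \citet{shahn2025} is
\begin{align*}
\psi(O;\xi,\eta)={}&z(p_0)\Big\{p_1+\frac{\mathbf 1\{A=1\}}{\pi_1}(Y-p_1)-z(p_0)^\top\xi\Big\}\\
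&+z(p_0)\,b^\top(\beta-\lambda)\,\frac{\mathbf 1\{A=0\}}{\pi_0}(Y-p_0).
\end{align*}
Introduce
\[
U_a=p_a+\frac{\mathbf 1\{A=a\}}{\pi_a}(Y-p_a),\qquad \delta=b^\top(\beta-\lambda).
\]
Because $z(u)^\top\xi=b^\top\beta-\delta u$, we have $z(p_0)^\top\xi-\delta(U_0-p_0)=z(U_0)^\top\xi$. The two lines of the score therefore merge:
\begin{equation}\label{eq:factor}
\psi(O;\xi,\eta)=z(p_0)\big\{U_1-z(U_0)^\top\xi\big\}.
\end{equation}
This is an algebraic identity, valid at all values of $\xi$ and $\eta$. It exhibits $\psi$ as the instrumental variable moment with response $U_1$, regressor $z(U_0)$, and instrument $z(p_0)$. Below, $P_n$ is the sample average and $\psi$ without arguments is evaluated at the truth.

\begin{theorem}[{\citealp[Theorem 2]{shahn2025}}]\label{thm:main}
Let Assumptions \ref{a:model} and \ref{a:reg} hold.
\begin{enumerate}
\item[(A)] The score has mean zero and is Neyman-orthogonal. In fact, $\E\,\psi(O;\xi,\eta+th)=O(t^2)$ for every bounded direction $h=h(X)$.
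\item[(B)] The efficient influence function for $\xi$ at $\Prob$ in the nonparametric model is $-C^{-1}\psi$.
\item[(C)] Let Assumption \ref{a:nuis} hold as well. With probability tending to one, $P_n\psi(O;\hat\xi,\hat\eta)=0$ has a unique solution $\hat\xi$, and
\[
\sqrt n(\hat\xi-\xi)=\sqrt n\,P_n(-C^{-1}\psi)+o_P(1)\xrightarrow{d}N\big(0,\;C^{-1}\mathrm{Var}(\psi)\,C^{-1}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\section{Assessment of the Efficiency Claim}\label{sec:eff}

One could instead read the original efficiency claim in the model $\mathcal M$ of observed-data laws that can arise under exchangeability and Assumption \ref{a:model}. By (B), $-C^{-1}\psi$ is still an influence function there. However, (\ref{eq:id}) imposes one equation for each value of $X$ on only $2d$ unknowns. In overidentified models of this kind, influence functions are not unique \citep{chen2018}, and one expects inverse variance weights to be optimal \citep{chamberlain1987}. Let
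\begin{align*}
\varepsilon&=U_1-z(U_0)^\top\xi=(U_1-p_1)+\delta(U_0-p_0),\\
\sigma^2&=\E[\varepsilon^2\mid X]=\frac{p_1(1-p_1)}{\pi_1}+\delta^2\,\frac{p_0(1-p_0)}{\pi_0}.
\end{align*}

\begin{proposition}\label{prop:eff}
Let Assumptions \ref{a:model} and \ref{a:reg} hold. Suppose that $b$ is bounded and that $p_0$, $b^\top\beta$, and $b^\top\lambda$ are bounded away from $0$ and $1$. Then the efficient influence function for $\xi$ in $\mathcal M$ is
\[
\varphi^*=\E[ZZ^\top/\sigma^2]^{-1}\,Z\varepsilon/\sigma^2 .
\]
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

If $Z/\sigma^2$ is a constant matrix times $Z$, then $\varphi^*=-C^{-1}\psi$ and the two readings agree. This happens when $\sigma^2$ is constant. It also happens when $X$ takes exactly $2d$ values, as with a binary $S$ and no covariates.

Three strata are enough for the readings to differ. Take no covariates, $b=1$, $\pi_0=\pi_1=\frac12$, and $(\beta,\lambda)=(\frac14,\frac34)$. Let $S$ be uniform on three levels, with $p_0=(\frac14,\frac12,\frac34)$. Then $p_1=(\frac38,\frac12,\frac58)$ and $\sigma^2=(\frac9{16},\frac58,\frac9{16})$. For either weight $w=1$ or $w=1/\sigma^2$, symmetry gives
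\[
\E[wZZ^\top](1,1)^\top=\E[wZ]=\E[w]\,(\tfrac12,\tfrac12)^\top .
\]
The corresponding influence function for $(\beta+\lambda)/2$ is therefore $w\varepsilon/\E[w]$. Its variance is $\E[\sigma^2]=7/12$ for $w=1$, and $1/\E[\sigma^{-2}]=135/232<7/12$ for $w=1/\sigma^2$. So $-C^{-1}\psi$ is not efficient in $\mathcal M$, and the original claim is false under that reading.

\section{Discussion and Future Work}

We have proved each assertion of Theorem 2 of \citet{shahn2025}, with efficiency understood in the nonparametric model. The factorization also removes a delicate step from the original argument. The derivative with respect to $p_0$ in a direction $h$ contains the two terms $\E[Z\delta h]$ and $-\E[Z\delta h]$. The original calculation omits the first and treats the second as zero. Its conclusion is correct because the terms cancel, and (\ref{eq:factor}) makes this cancellation automatic.

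Our argument for (A) uses only that the residual is affine in $U_0$ and $U_1$. If the two transition probabilities follow nonlinear models $g_0(V;\beta)$ and $g_1(V;\lambda)$, it shows equally that $U_1-(1-U_0)g_0-U_0g_1$, times any bounded instrument that is a function of $X$, is an orthogonal score. This differs from the score printed in Theorem 3 of \citet{shahn2025}, which keeps the residual $p_1-Z^\top\xi$. That residual need not vanish under a nonlinear link: with logistic links and $\xi=0$, it equals $\frac12$. We have not developed limit theory for the nonlinear score, or for estimated weights $1/\hat\sigma^2$. Both would be useful next steps.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

Throughout, $\xi$ and $\delta$ take their true values, so $|\delta|\le1$. Let $Q$ be a law with positive treatment probabilities, and let $\bar\eta$ be any nuisance value with $\bar\pi_a>0$. The pseudo-outcomes built from $\bar\eta$ satisfy
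\[
\E_Q[\bar U_a\mid X]=\bar p_a+\frac{\pi_a^Q}{\bar\pi_a}(p_a^Q-\bar p_a)=p_a^Q+R_a,
\qquad
R_a=\frac{(\bar p_a-p_a^Q)(\bar\pi_a-\pi_a^Q)}{\bar\pi_a}.
\]
The residual in (\ref{eq:factor}) is $\bar U_1+\delta\bar U_0-b^\top\beta$. Hence
\begin{equation}\label{eq:key}
\boxed{\;\E_Q[\psi(O;\xi,\bar\eta)\mid X]=z(\bar p_0)\,\big\{r^Q+R_1+\delta R_0\big\},\qquad r^Q=p_1^Q-(Z^Q)^\top\xi .\;}
\end{equation}
By (\ref{eq:id}), $r^{\Prob}=0$. We apply (\ref{eq:key}) three times.

\medskip\noindent
\textbf{(A) Orthogonality.} Take $Q=\Prob$ and $\bar\eta=\eta+th$. Then $R_a=O(t^2)$ uniformly in $X$, and $R_a=0$ at $t=0$. Taking expectations in (\ref{eq:key}) proves (A).

\medskip\noindent
\textbf{(B) Efficient influence function.} Take $Q=\Prob_t$ on a path and $\bar\eta=\eta$, and index quantities under $\Prob_t$ by $t$. The density of $\Prob_t$ with respect to $\Prob$ is $1+O(t)$ uniformly. So all conditional probabilities, and in particular $p_a$ and $\pi_a$, change by $O(t)$ uniformly. It follows that
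\[
R_a=O(t^2),\qquad r^t=O(t),\qquad \|Z^t-Z\|=O(t)\,\|b\| .
\]
Using $\E\psi=0$, then (\ref{eq:key}) with these bounds, and then (\ref{eq:ls}),
\begin{equation}\label{eq:path}
t\,\E[\psi s_t]=\E_t\psi=\E_t[Z^tr^t]+O(t^2)=\E_t\big[Z^t(Z^t)^\top\big]\{\xi(\Prob_t)-\xi\}+O(t^2).
\end{equation}
The matrix on the right tends to $-C$. Dividing by $t$ and using dominated convergence shows that $\xi(\Prob_t)$ has derivative $\E[-C^{-1}\psi s]$. Also $\|\psi\|$ is at most a constant times $\|b\|$, so $\psi$ is square integrable. Thus $-C^{-1}\psi$ is an influence function. In the nonparametric model, every bounded mean zero $s$ is the score of the path $(1+ts)\,d\Prob$. Such $s$ are dense among mean zero, square integrable functions, so $-C^{-1}\psi$ is efficient.

\medskip\noindent
\textbf{(C) Limit distribution.} Put $\hat\psi=\psi(O;\xi,\hat\eta)$, $\hat G=z(\hat p_0)z(\hat U_0)^\top$, and $G=Z\,z(U_0)^\top$. Since $z$ is affine and $\E[U_0\mid X]=p_0$, we have $\E G=-C$. By (\ref{eq:factor}), the estimating equation is the linear system
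\begin{equation}\label{eq:linear}
(P_n\hat G)(\hat\xi-\xi)=P_n\hat\psi .
\end{equation}
Each $U_a$ is bounded and Lipschitz as a function of $(p_a,\pi_a)\in[0,1]\times[c,1]$, and $\Delta\le4$. So for a constant $K$ depending only on $c$,
\begin{equation}\label{eq:lip}
\E\|\hat G-G\|+\E\|\hat\psi-\psi\|^2\le K\,\E\big[\|b\|^2\Delta\big]=o_P(1).
\end{equation}
Next, (\ref{eq:key}) with $Q=\Prob$ and $\bar\eta=\hat\eta$ gives
\begin{equation}\label{eq:bias}
\|\E\hat\psi\|\le c^{-1}\sum_a\E\big[\|b\|\,|\hat p_a-p_a|\,|\hat\pi_a-\pi_a|\big]=o_P(n^{-1/2}).
\end{equation}
Fix a fold and condition on the others, so that $\hat\eta$ is fixed and the observations in the fold are independent. By (\ref{eq:lip}) and Markov's inequality, the fold contributes $o_P(1)$ to $P_n(\hat G-G)$. Its contribution to $\sqrt n\,P_n(\hat\psi-\psi)$ has conditional mean $o_P(1)$ by (\ref{eq:bias}) and conditional variance $o_P(1)$ by (\ref{eq:lip}), so it is $o_P(1)$ by Chebyshev's inequality. Summing over the folds and applying the law of large numbers to $P_nG$,
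\begin{equation}\label{eq:limits}
P_n\hat G=-C+o_P(1),\qquad \sqrt n\,P_n\hat\psi=\sqrt n\,P_n\psi+o_P(1).
\end{equation}
Hence $P_n\hat G$ is invertible with probability tending to one. Solving (\ref{eq:linear}) and applying the central limit theorem to $\sqrt n\,P_n\psi$ proves (C). \qed

\subsubsection*{Estimation without sample splitting}

Cross-fitting was used only to pass from (\ref{eq:lip}) and (\ref{eq:bias}) to (\ref{eq:limits}). Suppose instead that $\hat\eta$ is fitted on the whole sample, with the same ranges and rates. Suppose also that the entries of $\hat G$ lie in a fixed Glivenko--Cantelli class and those of $\hat\psi$ in a fixed Donsker class. Then $P_n\hat G-\E\hat G=o_P(1)$ by definition. Lemma 19.24 of \citet{vdv1998} states that if $\hat f$ takes values in a Donsker class and $\E(\hat f-f)^2=o_P(1)$ for a square integrable $f$, then $\sqrt n(P_n-\Prob)(\hat f-f)=o_P(1)$. Together with (\ref{eq:lip}) and (\ref{eq:bias}), these two facts give (\ref{eq:limits}), and so (C) holds in this case too.

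\subsection*{Proof of Proposition \ref{prop:eff}}

By (\ref{eq:id}), $p_1$ is bounded away from $0$ and $1$, so $\sigma^2$ is bounded away from $0$ and $\infty$. Hence $\varphi^*$ is well defined and bounded. It has mean zero because $\E[\varepsilon\mid X]=0$.

\medskip\noindent
\textbf{(A) $\varphi^*$ is an influence function.} On a path in $\mathcal M$, equation (\ref{eq:id}) holds under $\Prob_t$, so $r^t=(Z^t)^\top\{\xi(\Prob_t)-\xi\}$. Divide (\ref{eq:key}) by the fixed function $\sigma^2$ before taking expectations. The steps of (\ref{eq:path}) then give
\[
t\,\E[Z\varepsilon s_t/\sigma^2]=\E_t\big[Z^t(Z^t)^\top/\sigma^2\big]\{\xi(\Prob_t)-\xi\}+O(t^2).
\]
So $\xi(\Prob_t)$ has derivative $\E[\varphi^*s]$.

\medskip\noindent
\textbf{(B) Its coordinates are scores of paths in $\mathcal M$.} Fix $k\in\mathbb{R}^{2d}$ and put $f=k^\top Z/\sigma^2$. It suffices to find a path in $\mathcal M$ with score $f\varepsilon$. Keep the law of $(X,A)$ fixed, and set
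\[
\xi_t=\xi+tk,\qquad p_0^t=p_0+t\,f\delta\,\frac{p_0(1-p_0)}{\pi_0},\qquad p_1^t=z(p_0^t)^\top\xi_t .
\]
For small $t$, both $p_0^t$ and the transition probabilities defined by $\xi_t$ lie in $(0,1)$. The resulting law is in $\mathcal M$: given $(X,A)$, draw $Y(0)$ with probability $p_0^t$, and then draw $Y(1)$ from those transition probabilities. Its density with respect to $\Prob$ is a polynomial in $t$ with bounded coefficients, so these laws form a path. Writing dots for derivatives at $t=0$,
\[
\dot p_1=k^\top Z-\delta\dot p_0=f\Big\{\sigma^2-\delta^2\,\frac{p_0(1-p_0)}{\pi_0}\Big\}=f\,\frac{p_1(1-p_1)}{\pi_1}.
\]
The score of the path is therefore
\[
\sum_a\mathbf 1\{A=a\}\,\frac{\dot p_a\,(Y-p_a)}{p_a(1-p_a)}=f\big\{(U_1-p_1)+\delta(U_0-p_0)\big\}=f\varepsilon ,
\]
as required. \qed

\end{document}
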